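# Exclusion sets for tensors and the limit of polynomial-time eigenvalue localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Using the resolvent of the majorization matrix $M$ of a tensor $\mathcal A$, we give an eigenvalue inclusion set $\mathcal R(\mathcal A)$. It is contained in the minimal Geršgorin set and in the two inclusion–exclusion sets of Li, Li, Liu and Li. For fixed order and Gaussian rational data, its defining function can be approximated in polynomial time. We then prove that this set is optimal in a worst-case sense. Every tensor $\mathcal A$ of order at least three and dimension at least two, with Gaussian rational entries, has a family of blow-ups with the same set $\mathcal R$. Satisfiability reduces to distinguishing blow-ups whose spectrum is $\sigma(M)$ from blow-ups whose spectrum is exponentially dense in $\mathcal R(\mathcal A)$. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method can guarantee to exclude a disc of fixed radius centred in $\mathcal R(\mathcal A)$, even on blow-ups of the first kind. A sharp complexity threshold for the vanishing of the determinant of blow-ups, and a weaker analogue for real symmetric tensors of even order at least four, are also given.

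## 1. Introduction

Let $\mathbb C^{[m,n]}$ be the set of complex tensors $\mathcal A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$. Throughout, $m\ge3$, $n\ge2$, $d=m-1$ and $N=\{1,\dots,n\}$. Following Qi [19] and Lim [16], $z\in\mathbb C$ is an *eigenvalue* of $\mathcal A$ if some $x\ne0$ satisfies
$$\mathcal Ax^{d}=zx^{[d]},\qquad\text{where}\quad (\mathcal Ax^{d})_i=\sum_{i_2,\dots,i_m\in N}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\quad x^{[d]}=(x_i^d)_{i\in N}.$$
It is an *H-eigenvalue* if $z$ and $x$ are real. The spectrum $\sigma(\mathcal A)$ is the zero set of the characteristic polynomial. This polynomial is monic of degree $nd^{n-1}$, and its coefficients are polynomials in the entries. The determinant $\det\mathcal A$ vanishes exactly when $0\in\sigma(\mathcal A)$ [11].

Since there are exponentially many eigenvalues, one looks for easily computed sets containing them. Qi [19] extended Geršgorin's discs to tensors. Brauer-type sets [14], Brualdi-type sets [3] and the minimal Geršgorin set [13] followed. Li, Li, Liu and Li [15], continuing Melman's work on matrices [18], asked which parts of such sets can be discarded, and removed some parts by means of the entries $a_{ij\cdots j}$. See [4] for recent inclusion–exclusion sets for matrices.

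The question behind this work is how much can be excluded efficiently. Deciding whether $0$ is an eigenvalue is known to be NP-hard [7, 10], but this does not identify the regions in which exclusion is hard.

In this paper we identify them, in the worst case over the blow-ups of any given tensor. Section 2 defines a set $\mathcal R(\mathcal A)$ that uses the entries $a_{ij\cdots j}$ exactly. Section 3 contains the main result, Theorem 4, which shows that exclusion is hard throughout $\mathcal R(\mathcal A)$, down to an exponentially small scale. Section 4 gives the corresponding threshold for the determinant, and Section 5 treats symmetric tensors.

The definition of $\mathcal R(\mathcal A)$ adapts the resolvent argument of Bauer and Fike [1]. Inverses of majorization matrices are also used in tensor splittings [17]. Our main contribution is the converse, that this elementary argument cannot be improved. The form of that statement is modelled on approximation resistance in constraint satisfaction [9, 20]. Its proof uses a theorem of Dinur, Regev and Smyth [5] and the encoding of colours by roots of unity, which goes back to Bayer [2] and is also used in [10].

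## 2. Exclusion sets from the majorization matrix

The *majorization matrix* of $\mathcal A$ is $M=(M_{ij})$, where $M_{ij}=a_{ij\cdots j}$. Let $\sum'$ denote summation over $(i_2,\dots,i_m)\neq(i,\dots,i)$, and put
$$r_i=\sum\nolimits'|a_{ii_2\cdots i_m}|,\qquad r_i^j=r_i-|M_{ij}|,\qquad \delta_i=|z-M_{ii}|.$$
For $i\neq j$ define
$$\Gamma_i=\{z:\delta_i\le r_i\},\qquad \Delta_{ij}=\{z:\delta_j<2|M_{ji}|-r_j\},$$
$$\mathcal K_{ij}=\{z:(\delta_i-r_i^j)\delta_j\le|M_{ij}|r_j\},\qquad \Lambda_{ij}=\{z:(\delta_i+r_i^j)\delta_j<|M_{ij}|(2|M_{ji}|-r_j)\}.$$
The Geršgorin set is $\Gamma(\mathcal A)=\bigcup_i\Gamma_i$, and the sets of [15] are
$$\Omega(\mathcal A)=\bigcup_i\Big(\Gamma_i\setminus\bigcup_{p\ne i}\Delta_{ip}\Big),\qquad \Theta(\mathcal A)=\bigcup_{i\ne j}\Big(\mathcal K_{ij}\setminus\bigcup_{p\ne i}\Lambda_{ip}\Big).$$
A point $z$ lies outside the minimal Geršgorin set $\Gamma^{\min}(\mathcal A)$ exactly when some vector $w>0$ satisfies
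$$\delta_iw_i^d>\sum\nolimits'|a_{ii_2\cdots i_m}|w_{i_2}\cdots w_{i_m}\qquad(i\in N).\tag{1}$$

**Theorem 1** ([13, 15]). *Each of $\Gamma^{\min}(\mathcal A)$, $\Omega(\mathcal A)$ and $\Theta(\mathcal A)$ contains $\sigma(\mathcal A)$ and is contained in $\Gamma(\mathcal A)$.*

By [13, Proposition 3.3], $\Gamma^{\min}(\mathcal A)$ lies in every inclusion set for complex tensors that depends only on the diagonal and the off-diagonal moduli and increases with those moduli.

We use two standard facts about the spectral radius $\rho$ of a nonnegative tensor with associated map $F$; see [22] and [12, Chapter 5].

- **(P1)** $F(y)=\rho y^{[d]}$ for some $y\ge0$, $y\ne0$.
- **(P2)** $\rho=\inf_{w>0}\max_jF(w)_j/w_j^d$.

Comparing $y$ and $w$ at an index that maximizes $y_j/w_j$ gives a third.

- **(P3)** If $y\ge0$, $y\ne0$ and $F(y)\ge y^{[d]}$, then $\rho\ge1$.

Let $J$ be the set of exponent vectors $\alpha$ of total degree $d$ with at least two nonzero components. Collecting terms gives
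$$\mathcal Ax^d=Mx^{[d]}+\sum_{\alpha\in J}b_\alpha x^\alpha,\qquad b_\alpha\in\mathbb C^n.$$

**Definition 1.** For $z\notin\sigma(M)$, let $g_\alpha(z)=(zI-M)^{-1}b_\alpha$, with components $g_{j\alpha}(z)$. Let $\nu(z)$ be the spectral radius of a nonnegative tensor with map
$$F_z(y)_j=\sum_{\alpha\in J}|g_{j\alpha}(z)|\,y^\alpha .$$
Set
$$\mathcal R(\mathcal A)=\sigma(M)\cup\{z\notin\sigma(M):\nu(z)\ge1\}.$$

By (P2), $\nu$ is upper semicontinuous and tends to $0$ at infinity, so $\mathcal R(\mathcal A)$ is compact.

We first express this set as a union of spectra. For $\theta\in\mathbb C^{N\times J}$, let $\mathcal A_\theta$ be a tensor of dimension $n^2$ whose eigenvalue equations, in unknowns $x^{(1)},\dots,x^{(n)}\in\mathbb C^n$, are
$$(zI-M)(x^{(j)})^{[d]}=\sum_{\alpha\in J}\theta_{j\alpha}b_\alpha y^\alpha\quad(j\in N),\qquad y=(x^{(1)}_1,\dots,x^{(n)}_n).\tag{2}$$
Write $\|\theta\|=\max|\theta_{j\alpha}|$.

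**Lemma 1.** *The spectrum of $\mathcal A_\theta$ consists of $\sigma(M)$ and those $z\notin\sigma(M)$ for which*
$$y_j^d=\sum_{\alpha\in J}\theta_{j\alpha}g_{j\alpha}(z)y^\alpha\qquad(j\in N)\tag{3}$$
*has a solution $y\ne0$. Moreover, $\mathcal R(\mathcal A)=\bigcup_{\|\theta\|\le1}\sigma(\mathcal A_\theta)$.*

*Proof.* If $z\in\sigma(M)$, let $(x^{(1)})^{[d]}$ be a corresponding eigenvector of $M$, and let the other $x^{(j)}$ be zero. Then all $y^\alpha$ vanish, and (2) holds.

If $z\notin\sigma(M)$, then (2) reads $(x^{(j)})^{[d]}=\sum_\alpha\theta_{j\alpha}g_\alpha(z)y^\alpha$. A nonzero solution therefore has $y\ne0$ and satisfies (3). Conversely, a solution of (3) extends to a solution of (2) by taking $d$th roots for the remaining coordinates.

If $\|\theta\|\le1$, then (3) gives $F_z(|y|)\ge|y|^{[d]}$, so $\nu(z)\ge1$ by (P3). If $\nu(z)\ge1$, take $y$ from (P1) and choose $\|\theta\|\le1$ with $\theta_{j\alpha}g_{j\alpha}(z)=|g_{j\alpha}(z)|/\nu(z)$. Then (3) holds. $\square$

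**Theorem 2.** *For every $\mathcal A\in\mathbb C^{[m,n]}$,*
$$\sigma(\mathcal A)\subseteq\mathcal R(\mathcal A)\subseteq\Gamma^{\min}(\mathcal A)\cap\Omega(\mathcal A)\cap\Theta(\mathcal A).$$

*Proof.* An eigenpair $(z,x)$ with $z\notin\sigma(M)$ satisfies $x^{[d]}=\sum_\alpha g_\alpha(z)x^\alpha$. The first inclusion follows from (P3).

Now let $z\in\mathcal R(\mathcal A)$. By Lemma 1, (2) has a nonzero solution with $\|\theta\|\le1$. Put $X_i=\max_j|x^{(j)}_i|$ and normalize so that $\max_iX_i=1$. Row $i$ of (2), for a $j$ attaining $X_i$, gives
$$\delta_iX_i^d\le\sum\nolimits'|a_{ii_2\cdots i_m}|X_{i_2}\cdots X_{i_m}.$$
For any $w>0$, inequality (1) therefore fails at an index maximizing $X_i/w_i$. Hence $z\in\Gamma^{\min}(\mathcal A)$.

Choose $j,t$ with $|x^{(j)}_t|=1$, and put $u=(x^{(j)})^{[d]}$. All coordinates have modulus at most $1$, so (2) gives
$$|(z-M_{ii})u_i-M_{ik}u_k|\le r_i^k\qquad(i\ne k).$$
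Let $p\ne t$ and $s=|u_p|\le1$. Taking $(i,k)=(t,p)$ and $(p,t)$, we obtain
$$\delta_t-r_t^p\le|M_{tp}|s\le\delta_t+r_t^p,\qquad 2|M_{pt}|-r_p\le\delta_ps\le r_p.$$
Thus $\delta_t\le r_t$ and $\delta_p\ge2|M_{pt}|-r_p$. Also
$$(\delta_t-r_t^p)\delta_p\le|M_{tp}|r_p,\qquad(\delta_t+r_t^p)\delta_p\ge|M_{tp}|(2|M_{pt}|-r_p).$$
These inequalities hold for every $p\ne t$, so $z\in\Omega(\mathcal A)\cap\Theta(\mathcal A)$. $\square$

**Remark 1.** In the example of [15] all $b_\alpha$ vanish, so $\mathcal R(\mathcal A)$ is exactly the spectrum. For an example with $b_\alpha\ne0$, let $0<\varepsilon<1$ and
$$\mathcal Ax^2=(x_2^2+\varepsilon x_1x_2,\ x_1^2+\varepsilon x_1x_2)^T,$$
with nonnegative entries. Then $\Gamma^{\min}$ is the disc $|z|\le1+\varepsilon$, and $\Omega=\Theta$ is the annulus $1-\varepsilon\le|z|\le1+\varepsilon$. Here $\nu(z)=\varepsilon/|z-1|$, so $\mathcal R=\{-1\}\cup\{z:|z-1|\le\varepsilon\}$. The eigenvalues are $-1$ and $1\pm\varepsilon$.

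The spectral radius of a nonnegative tensor is known to be the value of a convex program; see [6]. We include the argument because no irreducibility is assumed here.

**Theorem 3.** *Fix $m$. If $z\notin\sigma(M)$ and the entries of $\mathcal A$ are Gaussian rationals, then $\nu(z)$ can be computed to within $\varepsilon\in(0,1)$ in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* Compute the $g_{j\alpha}$ exactly by Gaussian elimination, and consider only pairs $(j,\alpha)$ with $g_{j\alpha}\ne0$. For $w\in\mathbb R^n$ put
$$\ell_{j\alpha}(w)=\langle\alpha,w\rangle-dw_j,\qquad\varphi(w)=\max_j\log\Big(\varepsilon+\sum_\alpha|g_{j\alpha}|e^{\ell_{j\alpha}(w)}\Big).$$
The function $\varphi$ is convex and Lipschitz, and it can be evaluated to any given number of digits in polynomial time. By (P2), $\inf e^\varphi=\nu(z)+\varepsilon$.

Choose $T>0$ of polynomial magnitude such that $e^{-T}\sum_\alpha|g_{j\alpha}|\le\varepsilon$ for all $j$, and such that $\varphi(w)\le\varphi(0)$ implies $\ell_{j\alpha}(w)\le T$ for all pairs. For such a $w$, consider the system in $w'$
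$$\ell_{j\alpha}(w')\le\max\{\ell_{j\alpha}(w),-T\}.$$
It is feasible, its coefficients are integers of modulus at most $d$, and its right-hand sides have modulus at most $T$. Cramer's rule, applied to a minimal face, gives a solution with $\|w'\|_\infty\le n!\,d^nT$. This solution satisfies $e^{\varphi(w')}\le e^{\varphi(w)}+\varepsilon$.

The minimum of $e^\varphi$ on this box is therefore within $2\varepsilon$ of $\nu(z)$. The ellipsoid method [8], applied to $\varphi$, finds that minimum to within $\varepsilon$ in polynomial time. Finally, replace $\varepsilon$ by $\varepsilon/3$. $\square$

**Remark 2.** The same computation excludes whole discs. Let $W\ge|(zI-M)^{-1}|$ entrywise and $r\|W\|_\infty<1$. The Neumann series gives $|g_\alpha(\zeta)|\le(I-rW)^{-1}|g_\alpha(z)|$ for $|\zeta-z|\le r$. If the nonnegative tensor with these larger coefficients has spectral radius less than $1$, the disc contains no eigenvalue. By (P2), this happens for all small $r$ when $z\notin\mathcal R(\mathcal A)$.

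## 3. Exclusion sets for blow-ups of a tensor

Take finitely many copies $x^{(s)}\in\mathbb C^n$, $s\in S$, of the vector of variables. A monomial in these variables has *type* $\alpha$ if erasing the superscripts turns it into $x^\alpha$. The *norm* of a polynomial is the sum of the moduli of its coefficients.

**Definition 2.** For $s\in S$ and $\alpha\in J$, let $p_{s\alpha}$ be a polynomial of norm $1$ whose monomials have type $\alpha$. The corresponding *blow-up* $\mathcal B$ of $\mathcal A$ has eigenvalue equations
$$(zI-M)(x^{(s)})^{[d]}=\sum_{\alpha\in J}b_\alpha\,p_{s\alpha}(x)\qquad(s\in S).$$
Its entries are as follows. Each copy keeps the entries $a_{ij\cdots j}$. Any other entry $a_{ii_2\cdots i_m}$ has $x_{i_2}\cdots x_{i_m}=x^\alpha$ for some $\alpha\in J$. For each term $c\,x^{(s_2)}_{i_2}\cdots x^{(s_m)}_{i_m}$ of $p_{s\alpha}$, it gives one entry $c\,a_{ii_2\cdots i_m}$ at position $((s,i),(s_2,i_2),\dots,(s_m,i_m))$.

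**Proposition 1.** *A tensor and its blow-ups have the same sets $\Gamma$, $\Omega$, $\Gamma^{\min}$ and $\mathcal R$, and the same function $\nu$.*

*Proof.* The majorization matrix of $\mathcal B$ is block diagonal with blocks $M$, and $r_{(s,i)}(\mathcal B)=r_i(\mathcal A)$. This settles $\Gamma$ and $\Omega$, because the sets $\Delta$ between different copies are empty.

The map in Definition 1 for $\mathcal B$ has components $\sum_\alpha|g_{i\alpha}(z)|\,|p_{s\alpha}|(w)$, where $|p|$ is obtained from $p$ by taking moduli of coefficients. In (P2), weights independent of $s$ give $\nu_{\mathcal B}\le\nu_{\mathcal A}$. Conversely, given positive weights for $\mathcal B$, put $w_i=\min_sw^{(s)}_i$ and use row $i$ of a copy attaining this minimum. This gives $\nu_{\mathcal A}\le\nu_{\mathcal B}$. The same two choices of weights in (1) settle $\Gamma^{\min}$. $\square$

Our main result is the following.

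**Theorem 4.** *Let $m\ge3$ and $n\ge2$, and fix $\mathcal A\in\mathbb C^{[m,n]}$ with Gaussian rational entries. There are a rational $q\in(0,1)$ and a polynomial-time algorithm that turns a Boolean formula into a blow-up $\mathcal B$ of $\mathcal A$, of dimension $n'$ at least the length of the formula, such that:*

1. *if the formula is unsatisfiable, then $\sigma(\mathcal B)=\sigma(M)$;*
2. *if it is satisfiable, then every point of $\mathcal R(\mathcal A)$ is within $q^{n'}$ of an eigenvalue of $\mathcal B$.*

*The polynomials $p_{s\alpha}$ have at most six terms, with coefficients in $\{\frac12,\frac14,-\frac18\}$. In particular, $\mathcal B$ is real if $\mathcal A$ is real.*

A hypergraph is *$\chi$-colourable* if its vertices can be given $\chi$ colours with no monochromatic edge. We use the following theorem.

**Theorem A** (Dinur, Regev and Smyth [5]). *For each fixed $\chi\ge2$, there is a polynomial-time reduction from Boolean formulas to $3$-uniform hypergraphs that sends satisfiable formulas to $2$-colourable hypergraphs and unsatisfiable formulas to hypergraphs that are not $\chi$-colourable.*

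Our blow-ups come from *networks*. A network has a finite set of nodes $u$, each with a vector variable $\xi(u)\in\mathbb C^n$. For each node $u$, each $j\in N$ and each $\alpha\in J$, it has a polynomial $p_{uj\alpha}$ in these variables, of norm $1$ and with monomials of type $\alpha$. The associated blow-up has one copy for each pair $(u,j)$, with $p_{(u,j)\alpha}=p_{uj\alpha}$ and $\xi(u)_j=x^{(u,j)}_j$.

**Lemma 2.** *The spectrum of this blow-up consists of $\sigma(M)$ and those $z\notin\sigma(M)$ for which the system*
$$\xi(u)_j^d=\sum_{\alpha\in J}g_{j\alpha}(z)\,p_{uj\alpha}(\xi)\qquad\text{for all }u,j\tag{4}$$
*has a nonzero solution.*

*Proof.* Every monomial of $p_{uj\alpha}$ contains variables $\xi(u')_i$ and $\xi(u'')_k$ with $i\ne k$, and these belong to different copies. So it vanishes on vectors supported in one copy. Taking $d$th roots of an eigenvector of $M$ in one copy shows that $\sigma(M)$ is part of the spectrum.

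For $z\notin\sigma(M)$, the eigenvalue equations read $(x^{(u,j)})^{[d]}=\sum_\alpha g_\alpha(z)p_{uj\alpha}(\xi)$. They imply (4), and they force $x=0$ if $\xi=0$. Conversely, any solution of (4) extends to them by taking $d$th roots. $\square$

For each $\alpha\in J$ fix an index $i(\alpha)$ with $\alpha_{i(\alpha)}\ge1$. Let $\alpha'$ be $\alpha$ with this component lowered by one, and put
$$[E,E']_\alpha=E_{i(\alpha)}\,(E')^{\alpha'}\qquad(E,E'\in\mathbb C^n).$$
This expression is linear in $E$ and homogeneous of degree $d-1\ge1$ in $E'$. It therefore vanishes if either argument is zero, which is where $m\ge3$ is needed. For scalars $c,c'$ we have
$$[cy,c'y]_\alpha=c\,(c')^{d-1}y^\alpha.\tag{5}$$

Let $H$ be a $3$-uniform hypergraph with vertices $1,\dots,h$ and edges $\{v_k,v_k',v_k''\}$, $1\le k\le K$, where $K\ge1$. Let $L\ge1$. We construct a network with the following nodes:

- a cycle of nodes $u_1,\dots,u_K$, where $u_0$ means $u_K$;
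- for each $\gamma\in N\times J\times\{+,-\}$, a chain $w_{\gamma,1},\dots,w_{\gamma,L-1}$, where $w_{\gamma,0}$ means $u_K$;
- for each such $\gamma$, terminal nodes $t_{\gamma,1},\dots,t_{\gamma,h}$.

Put
$$T_{j\alpha}(v)=\tfrac12\big(\xi(t_{(j,\alpha,+),v})+\xi(t_{(j,\alpha,-),v})\big)$$
and define
$$p_{uj\alpha}=\begin{cases}\big[\tfrac14\big(2T_{j\alpha}(v_k)-T_{j\alpha}(v_k')-T_{j\alpha}(v_k'')\big),\ \xi(u_{k-1})\big]_\alpha,&u=u_k,\\[2pt] \big[T_{j\alpha}(1),\ \xi(w_{\gamma,l-1})\big]_\alpha,&u=w_{\gamma,l},\ 1\le l<L,\\[2pt] \big[T_{j\alpha}(1),\ \xi(w_{\gamma,L-1})\big]_\alpha,&u=t_{\gamma,v}.\end{cases}\tag{6}$$
These polynomials have norm $1$ and the coefficients stated in Theorem 4. Call the node in the second argument the *predecessor* $u^-$ of $u$, and denote the resulting blow-up by $\mathcal B(H,L)$.

The cycle tests a colouring carried by the terminal nodes. The chains extract roots repeatedly, which allows an eigenvector to select the parameter $\theta$ of Lemma 1.

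**Lemma 3.** *Let $\mathcal A\in\mathbb C^{[m,n]}$ be arbitrary, and put $\chi=d^{2n^2|J|}$, $\kappa=(d-1)/d$ and $D=n^2d^{n^2-1}$.*

*(a) If $H$ is not $\chi$-colourable, then $\sigma(\mathcal B(H,L))=\sigma(M)$.*

*(b) If $H$ is $2$-colourable, then every point of $\mathcal R(\mathcal A)$ is within $C\kappa^{L/D}$ of $\sigma(\mathcal B(H,L))$, where $C$ depends only on $\mathcal A$.*

*Proof.* (a) Let $z\notin\sigma(M)$ and let $\xi$ solve (4). The right-hand side of (4) for $t_{\gamma,v}$ does not depend on $v$. Hence, for fixed $\gamma$ and $j$, the number $\xi(t_{\gamma,v})_j$ takes at most $d$ values as $v$ varies.

Colour $v$ by the array $(\xi(t_{\gamma,v})_j)_{\gamma,j}$. This uses at most $\chi$ colours, so some edge, say the $k$th, is monochromatic. For $u=u_k$, the first argument in (6) then vanishes for all $j$ and $\alpha$, and so $\xi(u_k)=0$.

In general, $\xi(u^-)=0$ implies $\xi(u)=0$. Every node has $u_k$ as an iterated predecessor, so $\xi=0$. Lemma 2 gives the claim.

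(b) *Step 1: values on the cycle.* Let $\omega=e^{2\pi\mathrm i/d}$. Represent a proper $2$-colouring by numbers $\omega_v\in\{1,\omega\}$, with $\omega_1=1$. Then
$$\beta_k:=\tfrac14(2\omega_{v_k}-\omega_{v_k'}-\omega_{v_k''})\in\Big\{\pm\frac{1-\omega}4,\ \pm\frac{1-\omega}2\Big\}.\tag{7}$$
Thus $1/d\le|\beta_k|\le1$, and the principal logarithm satisfies $|\log\beta_k|\le\pi+\log d$. The cyclic recurrence
$$d\mu_k=(d-1)\mu_{k-1}+\log\beta_k\quad(1\le k\le K),\qquad\mu_0=\mu_K,\tag{8}$$
has a solution with
$$\mu:=\mu_K=\sum_{k=1}^K\frac{(1-\kappa)\kappa^{K-k}}{1-\kappa^K}\log\beta_k .$$
This is a convex combination, so $|\mu|\le\pi+\log d$, independently of $H$.

*Step 2: values on the chains.* For each $\gamma$ choose an arbitrary $d^L$th root of unity $\zeta_{\gamma,L}$. The map $\zeta\mapsto\zeta^{d-1}$ permutes the $d^l$th roots of unity for every $l$. Descending from $l=L$, we therefore find $d^l$th roots of unity $\zeta_{\gamma,l}$ with
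$$\zeta_{\gamma,l}^d=\zeta_{\gamma,l-1}^{d-1}\quad(1\le l\le L),\qquad\zeta_{\gamma,0}=1.$$
Define nonzero scalars
$$f(u_k)=e^{\mu_k},\qquad f(w_{\gamma,l})=\zeta_{\gamma,l}\,e^{\kappa^l\mu},\qquad f(t_{\gamma,v})=\omega_v\,\zeta_{\gamma,L}\,e^{\kappa^L\mu}.$$
Put $\beta(u_k)=\beta_k$, and $\beta(u)=1$ for all other nodes. By (8), the identity $d\kappa=d-1$ and $\omega_v^d=1$, every node satisfies
$$f(u)^d=\beta(u)f(u^-)^{d-1}.\tag{9}$$

*Step 3: eigenvalues.* Let
$$\theta_{j\alpha}=\tfrac12e^{\kappa^L\mu}\big(\zeta_{(j,\alpha,+),L}+\zeta_{(j,\alpha,-),L}\big).\tag{10}$$
We claim that $\sigma(\mathcal A_\theta)\subseteq\sigma(\mathcal B(H,L))$. Both sets contain $\sigma(M)$, so let $z\notin\sigma(M)$ and let $y\ne0$ solve (3). Set $\xi(u)=f(u)y$. Then $T_{j\alpha}(v)=\omega_v\theta_{j\alpha}y$, and the first argument in (6) is $\beta(u)\theta_{j\alpha}y$. By (5), (3) and (9),
$$\sum_\alpha g_{j\alpha}(z)p_{uj\alpha}(\xi)=\beta(u)f(u^-)^{d-1}\sum_\alpha\theta_{j\alpha}g_{j\alpha}(z)y^\alpha=f(u)^dy_j^d .$$
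Thus (4) holds, and the claim follows from Lemma 2.

*Step 4: density.* Let $z\in\mathcal R(\mathcal A)$. By Lemma 1, $z\in\sigma(\mathcal A_{\theta^*})$ for some $\|\theta^*\|\le1$. Each entry of $\theta^*$ is the midpoint of two points of the unit circle. Each point of the circle is within $\pi d^{-L}\le\pi\kappa^L$ of a $d^L$th root of unity. Since $\mu$ is bounded, the roots in (10) can be chosen so that $\|\theta-\theta^*\|\le C_1\kappa^L$, where $C_1$ depends only on $d$.

Let $P_\theta$ be the characteristic polynomial of $\mathcal A_\theta$. It is monic of degree $D$, and $P_\theta(z)$ is a polynomial in $(\theta,z)$. As $z$, $\theta$ and $\theta^*$ stay in bounded sets depending only on $\mathcal A$,
$$|P_\theta(z)|=|P_\theta(z)-P_{\theta^*}(z)|\le C_2\kappa^L,$$
where $C_2$ depends only on $\mathcal A$. Some root of $P_\theta$ is therefore within $(C_2\kappa^L)^{1/D}$ of $z$. By Step 3, this root is an eigenvalue of $\mathcal B(H,L)$. $\square$

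**Proof of Theorem 4.** Since $\mathcal A$ is fixed, $\chi$ is a constant. Apply Theorem A to obtain $H$, adding a disjoint edge if it has none. Choose an integer $L_0\ge1$ with $C\kappa^{L_0/(2D)}\le1$. Let $L$ be the sum of $L_0$, $K$, $h$ and the length of the formula, and output $\mathcal B=\mathcal B(H,L)$. Its dimension satisfies
$$L\le n'=n^2\big(K+2n|J|(L-1+h)\big)\le n^2(1+4n|J|)L .$$
The construction thus takes polynomial time. Moreover, $C\kappa^{L/D}\le\kappa^{L/(2D)}\le q^{n'}$ for a rational $q<1$ depending only on $m$ and $n$. Lemma 3 completes the proof. $\square$

An *exclusion method* is an algorithm that maps each tensor of order $m$ with Gaussian rational entries to a finite list of discs containing none of its eigenvalues. The discs have Gaussian rational centres and rational radii. The method may use all the entries in any way.

**Corollary 1.** *Let $\mathcal A\in\mathbb C^{[m,n]}$ with $m\ge3$ and $n\ge2$.*

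*(a) $\mathcal R(\mathcal A)$ is the smallest closed set containing the spectra of all blow-ups of $\mathcal A$. Hence every closed eigenvalue inclusion set that is invariant under blow-ups contains $\mathcal R(\mathcal A)$.*

*(b) Suppose that $\mathcal A$ has Gaussian rational entries and that $\mathrm P\ne\mathrm{NP}$. For every polynomial-time exclusion method there are blow-ups $\mathcal B$ of arbitrarily large dimension $n'$, with $\sigma(\mathcal B)=\sigma(M)$, on which the union of the output discs contains no closed disc of radius $q^{n'}$ centred in $\mathcal R(\mathcal A)$.*

*Proof.* (a) By Theorem 2 and Proposition 1, all these spectra lie in $\mathcal R(\mathcal A)$. For density, apply Lemma 3(b) to a single edge and let $L\to\infty$.

(b) Suppose that some method covers such a disc on every sufficiently large blow-up with spectrum $\sigma(M)$. Given a sufficiently long formula, run the method on the tensor of Theorem 4. If the formula is unsatisfiable, such a disc is covered. If it is satisfiable, every such disc contains an eigenvalue, so none is covered.

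By Lemma 1 and quantifier elimination, $\mathcal R(\mathcal A)$ is a fixed semialgebraic set defined over $\mathbb Q$. The existence of a covered disc is therefore a first-order sentence in four real variables, which can be decided in polynomial time [21]. This gives $\mathrm P=\mathrm{NP}$. $\square$

**Remark 3.** Take $\mathcal Ax^d=(x_1x_2^{d-1},x_1x_2^{d-1})^T$, with one nonzero entry in each row. Then $M=0$ and $\mathcal R(\mathcal A)=\Gamma(\mathcal A)$ is the unit disc. So, for real tensors with zero diagonal, all $r_i=1$ and at most six nonzero entries in each row, it is NP-hard to distinguish the spectrum $\{0\}$ from a spectrum that is exponentially dense in the whole Geršgorin disc.

**Remark 4.** The exponential scale in Theorem 4 is best possible whenever $\mathcal R(\mathcal A)$ contains a disc, say of radius $r$. There are at most $n'd^{n'-1}$ eigenvalues. Comparing areas gives $n'd^{n'-1}q^{2n'}\ge r^2$, and hence $q\ge d^{-1/2}$.

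## 4. A threshold for the determinant

Theorem 4 places eigenvalues near every point of $\mathcal R(\mathcal A)$. A different network places one exactly at a prescribed point, and so matches the pointwise test of Theorem 3.

**Theorem 5.** *Let $m\ge3$ and $n\ge2$. Fix $\mathcal A\in\mathbb C^{[m,n]}$ with Gaussian rational entries and a Gaussian rational $z\notin\sigma(M)$ with $\nu(z)>1$. There is a polynomial-time algorithm that turns a Boolean formula into a blow-up $\mathcal B$ with Gaussian rational entries, such that $z\in\sigma(\mathcal B)$ if the formula is satisfiable and $\sigma(\mathcal B)=\sigma(M)$ otherwise.*

*Proof.* We first fix some constants. Perturbing the vector in (P1) on its support gives a rational $y\ge0$, $y\ne0$, with $F_z(y)_j>y_j^d$ whenever $y_j>0$. Regarded as a linear system for $\theta$, (3) then has a solution with $\|\theta\|<1$. Its coefficients are Gaussian rationals, so it has a Gaussian rational solution with $\|\theta\|<1$. Fix such a $\theta$ and a rational $\tau>1$ with $\tau^d\|\theta\|<1$.

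Gaussian rationals of modulus $1$ are dense in the unit circle. Hence each $\tau^d\theta_{j\alpha}$ is a convex combination of such numbers with rational weights.

Let $\beta$ be one of the four numbers in (7). Since $\sum_{i=0}^{d-1}\omega^i=0$, we can write $\beta^{1-d}=\sum_{i=0}^{d-1}e_i\omega^i$ with rational $e_i$ summing to $0$. For a sufficiently large constant $L\ge1$, each of the four numbers
$$\tau^{-d(L+1)}\beta^{1-d}=\sum_{i=0}^{d-1}\Big(\frac1d+\tau^{-d(L+1)}e_i\Big)\omega^i\tag{11}$$
is thus a convex combination of $d$th roots of unity with rational weights.

Let $s$ be a common denominator of all these weights. Then each number (11) is the mean of $s$ roots of $\zeta^d=1$. Also $\tau^d\theta_{j\alpha}=s^{-1}\sum_{a=1}^sc_{j\alpha a}$, with Gaussian rationals $c_{j\alpha a}$ of modulus $1$.

Now take $H$ from Theorem A with $\chi=d^n$, in the notation of Section 3. The network has layers $(k,l)$, $1\le k\le K$, $0\le l\le L$, arranged cyclically in lexicographic order. Each layer has $s^2$ nodes, labelled by $(a,b)\in\{1,\dots,s\}^2$. Write $\xi^-_{ab}$ for the vectors of the preceding layer. Every node $u$ of layer $(k,l)$ is given the polynomials
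$$p_{uj\alpha}=\Big[s^{-2}\sum_{a,b}c_{j\alpha a}\,\xi^-_{ab},\ E'\Big]_\alpha,\qquad E'=\begin{cases}\frac14\big(2\xi(t_{v_k})-\xi(t_{v_k'})-\xi(t_{v_k''})\big),&l=0,\\ \xi^-_{11},&l\ge1.\end{cases}$$
Here $t_1,\dots,t_h$ are further nodes, which are given the same polynomials as layer $(K,L)$. Each $p_{uj\alpha}$ has norm $1$. Indeed, it is either a linear form of norm $1$ times a monomial, or a product of powers of linear forms of norm $1$ in disjoint sets of variables.

Suppose that $H$ is not $d^n$-colourable, and let $\xi$ solve (4) at any point outside $\sigma(M)$. The vectors $\xi(t_v)$ have the same coordinatewise $d$th power, so they take at most $d^n$ values. Some edge, say the $k$th, is monochromatic for this colouring, and then layer $(k,0)$ vanishes. All layers vanish in turn, and so do the $\xi(t_v)$. By Lemma 2, $\sigma(\mathcal B)=\sigma(M)$.

Suppose that $H$ is $2$-colourable, with $\omega_v$ and $\beta_k$ as in (7). Put $\xi(t_v)=\omega_vy$. For $l<L$, give each node of layer $(k,l)$ the vector $\tau^{l-L}y$. In the layer preceding $(k,0)$, give node $(a,b)$ the vector $\zeta_by$, where $\zeta_1,\dots,\zeta_s$ are $d$th roots of unity with mean $\tau^{-d(L+1)}\beta_k^{1-d}$.

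By (3) and (5), the right-hand side of (4) in layer $(k,0)$ is
$$\tau^d\cdot\tau^{-d(L+1)}\beta_k^{1-d}\cdot\beta_k^{d-1}y_j^d=\tau^{-dL}y_j^d .$$
In layer $(k,l)$ with $l\ge1$ it is $\tau^d\tau^{d(l-1-L)}y_j^d=\tau^{d(l-L)}y_j^d$, and at the nodes $t_v$ it is $y_j^d$. In each case it equals $\xi(u)_j^d$. Hence $z\in\sigma(\mathcal B)$. $\square$

Taking $z=0$ in Theorems 2 and 5 and using Proposition 1, we obtain the following threshold.

**Corollary 2.** *Let $\mathcal A\in\mathbb C^{[m,n]}$, with $m\ge3$ and $n\ge2$, have a nonsingular majorization matrix.*

*(a) If $\nu(0)<1$, then $\mathcal A$ and all its blow-ups have nonzero determinant.*

*(b) If $\nu(0)>1$ and $\mathcal A$ has Gaussian rational entries, then deciding whether a blow-up of $\mathcal A$ has zero determinant is NP-hard.*

The two sufficient conditions for $\det\mathcal A\ne0$ in [15] are $0\notin\Omega(\mathcal A)$ and $0\notin\Theta(\mathcal A)$. By Theorem 2, each implies that $M$ is nonsingular and $\nu(0)<1$.

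## 5. Exclusion sets for real symmetric tensors

The blow-ups above need not be symmetric. For real symmetric tensors of even order, the setting of positive definiteness tests [19], a weaker statement follows from Håstad's theorem.

**Theorem B** (Håstad [9]). *Fix $\eta>0$. Consider systems of equations $x_ax_bx_c=\pm1$ over $\{\pm1\}$, each in three distinct variables. It is NP-hard to distinguish systems in which a fraction at least $1-\eta$ of the equations can be satisfied from systems in which no assignment satisfies more than a fraction $\frac12+\eta$.*

**Theorem 6.** *Fix an even $m\ge4$ and $0<\varepsilon<\frac12$. For symmetric tensors of order $m$ with rational entries, $M=0$ and all $r_i\le1$, it is NP-hard to distinguish the following cases:*

1. *every complex eigenvalue has modulus at most $\varepsilon$;*
2. *every point of $[-1,1]$ is within $\varepsilon$ of an H-eigenvalue.*

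*Proof.* Choose $t\ge1$ and then $0<\eta\le\varepsilon/4$ so that $72\eta t^3+3t^{-1/3}\le\varepsilon$. Take a system from Theorem B, and let $O$ be the set of occurrences of variables in its equations.

Choose a uniformly random equation, with right-hand side $\varsigma$, and order its variables uniformly at random. For each of the three variables, independently choose a uniformly random occurrence. This gives $o_1,o_2,o_3$, each uniformly distributed on $O$. For $u,v,w\in\mathbb C^O$ put
$$\phi(u,v,w)=\mathbb E\big[\varsigma\,u(o_1)v(o_2)w(o_3)\big].$$
Norms on $\mathbb C^O$ refer to the uniform probability measure. By Hölder's inequality, $|\phi(u,v,w)|\le\|u\|_3\|v\|_3\|w\|_3$.

For $x=(u_1,\dots,u_m)\in(\mathbb C^O)^m$ put
$$\Phi(x)=\phi(u_1,u_2,u_3)\prod_{k=4}^m\mathbb Eu_k .$$
Let $\mathcal S$ be the symmetric tensor of the form $m|O|\Phi$, so that $\mathcal Sx^{m-1}=|O|\nabla\Phi$. Multilinearity gives $M=0$, and the uniform marginals give $r_i\le1$.

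Suppose that a fraction $1-\eta$ of the equations can be satisfied. Put such an assignment in $u_1,u_2,u_3$ and ones in the other blocks. Then $\mathcal Sx^m/\sum_ix_i^m=\Phi(x)\ge1-2\eta$. Since $m$ is even, the maximum of this quotient over real $x\ne0$ is an H-eigenvalue [19]. It lies in $[1-2\eta,1]$.

Suppose instead that no assignment satisfies more than a fraction $\frac12+\eta$. The value $\phi(u,u,u)$ is an odd multilinear polynomial in the averages of $u$ over the occurrences of each variable. Hence $|\phi(u,u,u)|\le2\eta$ for real $u$ with $\|u\|_\infty\le1$. Polarization bounds $|\phi(u,v,w)|$ by $9\eta$ for real arguments of sup norm at most $1$. Separating real and imaginary parts gives the bound $72\eta$ for complex ones.

If $\|u\|_m\le1$, the part of $u$ on which $|u|>t$ has $3$-norm at most $t^{-1/3}$. Truncating the three arguments in turn gives
$$|\phi(u,v,w)|\le72\eta t^3+3t^{-1/3}\le\varepsilon\qquad\text{if }\|u\|_m,\|v\|_m,\|w\|_m\le1.$$
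Thus $|\Phi|\le\varepsilon$ whenever all blocks have $m$-norm at most $1$.

Let $(z,x)$ be an eigenpair of $\mathcal S$, scaled so that $\max_l\|u_l\|_m=\|u_k\|_m=1$. Put $u'=\overline{u_k}^{\,m-1}/|u_k|^{m-2}$, with $u'=0$ where $u_k=0$. Multiply the equations of block $k$ by $u'$ and average. This shows that $z$ is the value of $\Phi$ with $u_k$ replaced by $u'$. As $|u'|=|u_k|$, we get $|z|\le\varepsilon$.

Finally, fix an integer $s\ge2/\varepsilon$ and output the direct sum of the tensors $(i/s)\mathcal S$, $-s\le i\le s$. Its eigenvalues and H-eigenvalues are those of the summands, so the two kinds of systems give cases 2 and 1 respectively. $\square$

## 6. Conclusions

The set $\mathcal R(\mathcal A)$ contains the spectrum and is contained in $\Gamma^{\min}(\mathcal A)\cap\Omega(\mathcal A)\cap\Theta(\mathcal A)$. For order at least three and Gaussian rational entries, it marks the limit of efficient exclusion on the blow-ups of $\mathcal A$. Its complement is free of eigenvalues for all of them. Inside it, no polynomial-time method can guarantee to exclude even a disc of radius $q^{n'}$, unless $\mathrm P=\mathrm{NP}$.

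This is a worst-case statement, and smaller sets remain possible for particular tensors and structured classes. For symmetric tensors, Theorem 6 treats only even order, the real Geršgorin interval and fixed accuracy. We leave open a symmetric analogue of Theorem 4 for an arbitrary starting tensor.
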